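# Nearly tight oracle complexity bounds for split equilibrium and fixed point problems with a nonconvex coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study split equilibrium and fixed point problems in Hilbert spaces in which linear images of the two unknowns are coupled through an arbitrary closed set $G$. The bifunctions are pseudomonotone, weakly continuous and of Lipschitz type, the mappings are nonexpansive, and a solution exists within radius $R$. We define an index of nonconvexity $\chi_G$. The number of extragradient evaluations that a deterministic method needs to reach residual $\varepsilon$, in the worst case over the spaces, linear operators and data, is $\chi_G R^2/\varepsilon^2$, up to two logarithmic factors and constant factors in the arguments of $\chi_G$. Computations involving only the known coupling are not counted. For a dose–volume constraint allowing $k$ violations, we give an explicit algorithm that needs $O_k(\varepsilon^{-2k-2})$ steps for any number of voxels, and we prove that this order is optimal among deterministic methods. When the coupling is weakly closed, the outputs of both algorithms approach, in norm, the set of solutions nearest to a given anchor.

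**MSC:** 47H09; 47J25; 65K15; 90C26; 90C60

**Keywords:** Split equilibrium problem; Nonconvex constraint; Extragradient method; Oracle complexity; Dose–volume constraint

## 1 Introduction

Throughout, $H_1$ and $H_2$ are nonzero real Hilbert spaces, and $C\subset H_1$ and $D\subset H_2$ are nonempty closed convex sets. The equilibrium problem [5] for a bifunction $f:C\times C\to\mathbb R$ asks for a point of

$$EP(f)=\{x\in C: f(x,x')\ge 0\ \text{ for all } x'\in C\}.$$

Its split version goes back to Moudafi [19] and He [15]. Given a second bifunction $g$ on $D$ and nonexpansive mappings $T:C\to C$ and $S:D\to D$ with fixed point sets $F(T)$ and $F(S)$, put

$$K_1=EP(f)\cap F(T),\qquad K_2=EP(g)\cap F(S),\qquad K=K_1\times K_2 .$$

Petrot, Rabbani, Khonchaliew and Dadashi [22] considered the problem

$$\text{find } x\in K_1 \text{ with } Ax\in K_2, \tag{1.1}$$

where $A$ is bounded and linear. They proved strong convergence of an extragradient algorithm for pseudomonotone bifunctions of Lipschitz type. As further directions they proposed convergence analysis and the nonconvex case, pointing to nonlinear operators [11, 17] and to the dose–volume constraints of radiation therapy [21].

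Nonconvex split feasibility problems have been treated by minimizing a proximity function [7, 12, 26]. The general guarantees of that approach concern stationary points, which need not be solutions. Brooke, Censor and Gibali [6] designed a method for dose–volume constraints, proved convergence under convexity, and left the nonconvex analysis open.

We ask how many extragradient steps are needed to solve such problems globally. Let $E_1,E_2$ be real Hilbert spaces and let $G\subset E_1\times E_2$ be any nonempty closed set. Let $L_i:H_i\to E_i$ be linear with $\|L_i\|\le1$, and write $L(x,y)=(L_1x,L_2y)$. Our problem is to find a point of

$$\Omega=\{w\in K: Lw\in G\}. \tag{1.2}$$

If $G$ is the diagonal, we recover (1.1) after scaling. If $G$ is a graph and $L_1,L_2$ are identities, we obtain (1.1) with a nonlinear operator. A subset of the diagonal imposes a nonconvex constraint on $Ax$.

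The answer is governed by an index $\chi_G(\varepsilon,R)$. It measures how strongly a probability distribution on $G$ must be reweighted to bring its mean within $\varepsilon$ of $G$, and it equals $1$ for convex sets. Let $N_G(\varepsilon,R)$ be the deterministic worst-case number of evaluations, defined in Sect. 2. Under the assumptions of [22] on the bifunctions and mappings, Theorem 3.4 gives

$$\frac{R^2}{131\,\varepsilon^2}\,\chi_G(11\varepsilon,R/2)-1\ \le\ N_G(\varepsilon,R)\ \le\ c\,\frac{R^2}{\varepsilon^2}\,\chi\,\log\frac{2R}{\varepsilon}\,\log\frac{2\chi R}{\varepsilon},\qquad \chi=\chi_G(\varepsilon,R). \tag{1.3}$$

Here $c$ is an absolute constant, $0<\varepsilon\le R$, and $G$ contains a pair whose components have norm at most $R/2$. The upper bound holds for every $L$ and counts only evaluations of the data. The lower bound is a worst case over $L$ and uses operators with infinite-dimensional kernels.

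For dose–volume constraints with a fixed number $k$ of violations, we remove the logarithms and the auxiliary computations. The optimal deterministic, dimension-free residual after $n$ evaluations has order $n^{-1/(2k+2)}$.

The closest earlier results are the following.

- Basu and Oertel [4] minimize convex functions over closed subsets of $\mathbb R^d$ by cutting at centerpoints. Their upper bound involves a Helly number and the logarithm of a ratio of measures. They have nearly matching lower bounds, among cutting-plane methods, for integer and mixed-integer sets.
- Hanneke, Livni and Moran [14] bound the complexity of proper online learning from below by the maximum of two combinatorial dimensions, and from above by roughly their product. Both extremes occur.

In (1.3) no dimension appears, and the same product occurs on both sides for every $G$. Our general algorithm follows the centerpoint scheme of [4], with volume replaced by the capacity of a family of Gaussian channels. Mutual information as a measure of progress is familiar from bandit theory [24], and the use of several scales from online learning [9].

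Section 2 fixes the model and collects the lemmas. Section 3 contains the general algorithm and the proof of (1.3). Section 4 treats dose–volume constraints, and Sect. 5 estimates the index in examples, including smooth nonlinear operators.

## 2 Preliminaries

Products carry the Hilbert norm, and $\rightharpoonup$ denotes weak convergence. In a product of two spaces, $\mathbb B_R$ is the set of pairs whose two components both have norm at most $R$. We write $s_+=\max\{s,0\}$.

As in [22], we assume that $T$ and $S$ are nonexpansive and that:

- **(A1)** $f(x,x)=0$, and $f(x,x')\ge0$ implies $f(x',x)\le 0$;
- **(A2)** $f$ is jointly weakly sequentially continuous on $C\times C$;
- **(A3)** each function $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- **(A4)** there are $c_1,c_2>0$ such that, on $C$,
$$f(x,x')+f(x',x'')\ge f(x,x'')-c_1\|x-x'\|^2-c_2\|x'-x''\|^2 .$$

A step size $0<\lambda\le 1/(4\max\{c_1,c_2\})$ is given with $f$. The bifunction $g$ and its step size satisfy the corresponding conditions on $D$. We call such data *admissible* if also $K\ne\emptyset$.

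An *evaluation* at $w=(x,y)$ returns

$$\bar x=P_Cx,\qquad T\bar x,\qquad t=\operatorname*{argmin}_{x'\in C}\Big\{\lambda f(\bar x,x')+\tfrac12\|x'-\bar x\|^2\Big\},\qquad z=\operatorname*{argmin}_{x'\in C}\Big\{\lambda f(t,x')+\tfrac12\|x'-\bar x\|^2\Big\},$$

together with the four analogous vectors for $y$. This is the work on the data done in one iteration of [22]. Put

$$r_1(x)=\max\{\|x-\bar x\|,\ \|\bar x-t\|,\ \|\bar x-T\bar x\|\},$$

define $r_2(y)$ likewise, and let $r(w)=\max\{r_1(x),r_2(y)\}$. We call $w$ an *$\varepsilon$-solution* of (1.2) if

$$r(w)\le\varepsilon\quad\text{and}\quad \operatorname{dist}(Lw,G)\le\varepsilon .$$

**Lemma 2.1** ([2]; see also [22, Lemma 2.6]) *For admissible data:*

(i) *$\lambda[f(\bar x,x')-f(\bar x,t)]\ge\langle t-\bar x,t-x'\rangle$ for all $x'\in C$;*

(ii) *$\|z-p\|^2\le\|\bar x-p\|^2-(1-2\lambda c_1)\|\bar x-t\|^2-(1-2\lambda c_2)\|t-z\|^2$ for all $p\in EP(f)$.*

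Fix an anchor $x_0\in H_1$ and $\varepsilon>0$. Let $U_1x=\frac12z+\frac14(\bar x+T\bar x)$, and define $U_2y$ likewise. An evaluation at $w=(x,y)$ determines a unit vector $a(w)$ as follows.

- If $r_1(x)>\varepsilon$, then $a(w)$ is the normalization of $(x-U_1x,0)$.
- If $r_1(x)\le\varepsilon<r_2(y)$, then $a(w)$ is the normalization of $(0,y-U_2y)$.
- If $r(w)\le\varepsilon$, we say that $w$ is *accepted*. Then $a(w)=(e,0)$, where $e$ is a unit vector with $\langle e,x-x_0\rangle=\|x-x_0\|$.

**Lemma 2.2** *For admissible data, $a(w)$ is well defined. If $p=(p_1,p_2)\in K$ and $\langle a(w),w-p\rangle<\varepsilon/3$, then $w$ is accepted and*

$$\|x-x_0\|\le\|p_1-x_0\|+\varepsilon/3. \tag{2.1}$$

*Proof* The projection inequality, Lemma 2.1(ii) and the nonexpansiveness of $T$ give

$$\begin{aligned}
\|\bar x-p_1\|^2&\le\|x-p_1\|^2-\|x-\bar x\|^2,\\
\|z-p_1\|^2&\le\|\bar x-p_1\|^2-\tfrac12\|\bar x-t\|^2,\\
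\|\tfrac12(\bar x+T\bar x)-p_1\|^2&\le\|\bar x-p_1\|^2-\tfrac14\|\bar x-T\bar x\|^2 .
\end{aligned}$$

By convexity, $\|U_1x-p_1\|^2\le\|x-p_1\|^2-r_1(x)^2/9$. Hence $U_1x\ne x$ when $r_1(x)>0$, and

$$2\langle x-U_1x,x-p_1\rangle\ge \tfrac19r_1(x)^2+\|x-U_1x\|^2\ge\tfrac23r_1(x)\|x-U_1x\| .$$

The same holds for $y$. Thus $\langle a(w),w-p\rangle\ge\varepsilon/3$ unless $w$ is accepted. For accepted $w$, the identity $\|x-x_0\|=\langle e,x-p_1\rangle+\langle e,p_1-x_0\rangle$ gives (2.1). □

**Lemma 2.3** *For admissible data, $w_n\rightharpoonup w$ and $r(w_n)\to0$ imply $w\in K$.*

*Proof* Write $w=(x,y)$. Both $\bar x_n$ and $t_n$ converge weakly to $x$, so $x\in C$. Passing to the limit in Lemma 2.1(i) by (A2) gives $x\in EP(f)$. Since $\|\bar x_n-T\bar x_n\|\to0$, the demiclosedness principle [13] gives $Tx=x$. The argument for $y$ is the same. □

A *distribution* always means a finitely supported probability measure $\pi$ on a Hilbert space. A *density* is a function $\rho\ge0$ on its support with $\mathbb E_\pi\rho=1$. For $h>0$, let

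$$Z_h(\pi)=\{\mathbb E_\pi[\rho(p)\,p]:\ \rho \text{ a density},\ \mathbb E_\pi\rho^2\le h\}.$$

This set is compact and convex, and it is empty if $h<1$. It contains the conditional mean of $\pi$ on every event of probability at least $1/h$. If $\Lambda$ is linear and $\Lambda\pi$ is the image distribution, then

$$Z_h(\Lambda\pi)=\Lambda Z_h(\pi). \tag{2.2}$$

One inclusion follows by pulling densities back, and the other by taking conditional expectations.

**Definition 2.4** The *nonconvexity index* $\chi_G(\varepsilon,R)$ is the least $h\ge1$ such that

$$\operatorname{dist}\big(Z_h(\pi^1)\times Z_h(\pi^2),\,G\big)\le\varepsilon$$

for every distribution $\pi$ on $G\cap\mathbb B_R$, where $\pi^1,\pi^2$ are the marginals of $\pi$. If no such $h$ exists, the index is $\infty$.

By compactness, the values of $h$ that work for a given $\pi$ form a closed half-line, so the word "least" is justified. The sets $Z_h(\pi)$ are quadratic analogues of zonoid regions [16]. Reweighting a distribution to move its mean toward a nonconvex set was used for rank-one matrices in [3].

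Let $\pi$ be a distribution and $\sigma>0$. Take a finite-dimensional subspace containing the support of $\pi$, and let $\gamma_\sigma$ be the Gaussian density on it with mean zero and covariance $\sigma^2I$. With $\operatorname{Ent}(q)=-\int q\log q$, put

$$I_\sigma(\pi)=\operatorname{Ent}(\pi*\gamma_\sigma)-\operatorname{Ent}(\gamma_\sigma).$$

This is the mutual information of a Gaussian channel [8]. Enlarging the subspace adds the same amount to both entropies, so $I_\sigma(\pi)$ does not depend on the subspace.

**Lemma 2.5**

(i) *$0\le I_\sigma(\pi)\le \mathbb E_\pi\|p\|^2/(2\sigma^2)$.*

(ii) *Let $\psi$ be an affine function with unit gradient, and let $\pi'$ be a distribution on $\{\psi\le0\}$. Then, for every distribution $\pi$ and every $\beta>0$,*

$$2I_\sigma\Big(\frac{\pi+\pi'}2\Big)-I_\sigma(\pi)-I_\sigma(\pi')\ \ge\ \tfrac14\,\pi\{\psi\ge\beta\sigma\}-e^{-\beta^2/2}.$$

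*Proof* Let $q=\pi*\gamma_\sigma$, and let $\mathrm{KL}$ denote relative entropy. Then

$$I_\sigma(\pi)=\mathbb E_\pi\mathrm{KL}\big(\gamma_\sigma(\cdot-p)\,\|\,q\big)=\frac{\mathbb E_\pi\|p\|^2}{2\sigma^2}-\mathrm{KL}(q\,\|\,\gamma_\sigma),$$

which proves (i).

For (ii), work in a subspace containing both supports and $\nabla\psi$, and let $q'=\pi'*\gamma_\sigma$. The left side is the integral of the first expression in the chain

$$q\log\frac{2q}{q+q'}+q'\log\frac{2q'}{q+q'}\ \ge\ \frac{(q-q')^2}{2(q+q')}\ \ge\ \frac{(q-3q')_+}{2}.$$

The first inequality is Pinsker's inequality for two-point distributions. The second follows from $(q-q')^2=(q+q')(q-3q')+4q'^2$. On $W=\{\psi\ge\beta\sigma\}$ we have $\int_Wq\ge\frac12\pi(W)$ and $\int_Wq'\le\frac12e^{-\beta^2/2}$. Integrating over $W$ proves (ii). □

**Definition 2.6** A *method* knows $H_1,H_2,L,G,R$ and $\varepsilon$, and has access to the remaining data only through evaluations. Each evaluation point, and the output, is an arbitrary deterministic function of the earlier answers. We let $N_G(\varepsilon,R)$ be the least $N$ with the following property: for every choice of $H_1,H_2,L_1,L_2$, some method using at most $N$ evaluations returns an $\varepsilon$-solution for all admissible data with $\Omega\cap\mathbb B_R\neq\emptyset$. If there is no such $N$, we put $N_G(\varepsilon,R)=\infty$.

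## 3 Main results

The following algorithm maintains a set of candidate solutions. It places a nearly most informative distribution on that set and evaluates the data at a reweighted mean.

**Algorithm 3.1** Let $0<\varepsilon\le R$ and $\chi_G(\varepsilon,R)\le h<\infty$. Set

$$\eta=\frac\varepsilon6,\qquad \delta=\frac{\eta^2}{64h},\qquad m=\Big\lceil\log_2\frac{3R}\eta\Big\rceil,\qquad \beta=\sqrt{2\log\frac{12R^2}{\delta}},$$

$$\tau_i=2^i\eta,\qquad \Gamma(\pi)=\sum_{i=0}^{m-1}\tau_i^2\,I_{\tau_i/\beta}(\pi).$$

Start with $V_1=\{w\in\mathbb B_R:Lw\in G\}$. While $V_n\ne\emptyset$, do the following.

1. Choose a distribution $\pi_n$ on $V_n$ with $\Gamma(\pi_n)\ge\Gamma_n-\delta$, where $\Gamma_n$ is the supremum of $\Gamma$ over all distributions on $V_n$.
2. Choose $w_n\in Z_h(\pi_n^1)\times Z_h(\pi_n^2)$ with $\operatorname{dist}(Lw_n,G)\le\varepsilon$.
3. Evaluate at $w_n$ and put $V_{n+1}=\{p\in V_n:\langle a(w_n),w_n-p\rangle\ge2\eta\}$.

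Return an accepted point $w_n$ whose first component is nearest to $x_0$.

Step 2 is possible by Definition 2.4 and (2.2), because $L\pi_n$ is a distribution on $G\cap\mathbb B_R$. Steps 1 and 2 use no evaluations. We do not claim that they are computationally cheap.

**Theorem 3.2** *Let the data be admissible, and suppose that $\Omega\cap\mathbb B_R\ne\emptyset$. Let $\Omega_1$ be the set of first components of points of $\Omega\cap\mathbb B_R$.*

(i) *Algorithm 3.1 stops after at most*

$$c\,h\,\frac{R^2}{\varepsilon^2}\,\log\frac{2R}\varepsilon\,\log\frac{2hR}{\varepsilon}$$

*evaluations, where $c$ is an absolute constant. It returns an $\varepsilon$-solution $(x_\varepsilon,y_\varepsilon)\in\mathbb B_R$ with*

$$\|x_\varepsilon-x_0\|\le\operatorname{dist}(x_0,\Omega_1)+\varepsilon/3 .$$

(ii) *Suppose that $G$ is weakly closed and that $\chi_G(\varepsilon,R)<\infty$ for all $\varepsilon>0$. As $\varepsilon\to0$, the distance from $x_\varepsilon$ to the set of points of $\Omega_1$ nearest to $x_0$ tends to zero. In particular, $x_\varepsilon$ converges strongly if that nearest point is unique.*

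*Proof* (i) Put $\psi_n(p)=2\eta+\langle a(w_n),p-w_n\rangle$, so that $V_{n+1}=V_n\cap\{\psi_n\le0\}$. The function $\psi_n$ depends on only one component of $p$. By Step 2, there is therefore a density $\rho$ with

$$\mathbb E_{\pi_n}\rho^2\le h\qquad\text{and}\qquad \mathbb E_{\pi_n}[\rho\,\psi_n]=\psi_n(w_n)=2\eta .$$

Applying the Cauchy–Schwarz inequality to $\eta=\mathbb E_{\pi_n}[\rho(\psi_n-\eta)]$ gives

$$\mathbb E_{\pi_n}(\psi_n-\eta)_+^2\ge\eta^2/h=64\delta. \tag{3.1}$$

Since $w_n\in\mathbb B_R$, we have $\psi_n\le2R+2\eta<2^m\eta$ on $\mathbb B_R$. Every $s\in[\eta,2^m\eta)$ lies in $[\tau_i,2\tau_i)$ for some $i<m$. Thus (3.1) yields

$$\sum_{i=0}^{m-1}\tau_i^2\,\pi_n\{\psi_n\ge\tau_i\}\ \ge\ \tfrac14\,\mathbb E_{\pi_n}(\psi_n-\eta)_+^2\ \ge\ 16\delta. \tag{3.2}$$

Moreover $\tau_{m-1}<3R$, so $\sum_i\tau_i^2\le12R^2$.

Suppose that $V_{n+1}\neq\emptyset$, and let $\pi'$ be any distribution on it. Apply Lemma 2.5(ii) with $\sigma=\tau_i/\beta$, multiply by $\tau_i^2$ and sum over $i$. By (3.2),

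$$2\Gamma\Big(\frac{\pi_n+\pi'}2\Big)-\Gamma(\pi_n)-\Gamma(\pi')\ \ge\ 4\delta-12R^2e^{-\beta^2/2}=3\delta .$$

The mixture is a distribution on $V_n$. Hence $\Gamma(\pi')\le2\Gamma_n-(\Gamma_n-\delta)-3\delta$, and so

$$\Gamma_{n+1}\le\Gamma_n-2\delta. \tag{3.3}$$

By Lemma 2.5(i), $0\le\Gamma_n\le m\beta^2R^2$ whenever $V_n\neq\emptyset$. Therefore (3.3) allows at most $1+m\beta^2R^2/(2\delta)$ evaluations, which is the stated bound.

Each $p\in\Omega\cap\mathbb B_R$ belongs to $V_1$, so it is removed at some step $n$. At that step $\langle a(w_n),w_n-p\rangle<\varepsilon/3$. By Lemma 2.2, $w_n$ is accepted and satisfies (2.1). Every accepted point is an $\varepsilon$-solution by Step 2. Taking the infimum over $p$ completes the proof of (i).

(ii) Every sequence $\varepsilon_j\to0$ has a subsequence along which the outputs converge weakly to some $w=(x,y)\in\mathbb B_R$. Lemma 2.3 gives $w\in K$, and weak closedness gives $Lw\in G$. Thus $x\in\Omega_1$. Along the subsequence,

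$$\operatorname{dist}(x_0,\Omega_1)\le\|x-x_0\|\le\liminf\|x_{\varepsilon_j}-x_0\|\le\limsup\|x_{\varepsilon_j}-x_0\|\le\operatorname{dist}(x_0,\Omega_1).$$

So $x$ is a nearest point. Weak convergence together with convergence of these norms gives $x_{\varepsilon_j}\to x$ along the subsequence, which proves (ii). □

In (ii) the set $\Omega_1$ is closed. By Stechkin's theorem [25], the nearest point is then unique for a residual set of anchors $x_0$.

For the lower bound we use a resisting oracle in the sense of Nemirovsky and Yudin [20]. The difficulty is that all answers must come from a single nonexpansive mapping. We build it as a product of relaxed projections, arranged so that factors added later do not change earlier answers.

Given a Hilbert space $E$, let $X(E)=E\times\mathbb R\times\ell^2$. Write its points as $x=(u,\zeta,v)$, and let $Px=u$. On $C=X(E)$ define

$$f_0(x,x')=\tfrac12(\zeta'^2-\zeta^2),\qquad\lambda=1 .$$

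This bifunction is monotone and satisfies (A1)–(A4) with $c_1=c_2=1/4$. We have $EP(f_0)=\{\zeta=0\}$ and $t=z=(u,\zeta/2,v)$.

**Lemma 3.3** *Let $\pi$ be a distribution on $E$, and let $h,\varepsilon>0$. Suppose that points $x_1,\dots,x_n\in X(E)$ are presented one at a time. One can answer each before seeing the next so that the answers are the values $Tx_j$ of a nonexpansive mapping $T:X(E)\to X(E)$ with the following properties.*

(i) *If $r_1(x_j)\le\varepsilon$ for the data $(f_0,T)$, then some point of $Z_h(\pi)$ is within $7\varepsilon$ of $Px_j$.*

(ii) *Each $p$ in the support of $\pi$ has a lift $\hat p\in EP(f_0)\cap F(T)$ with $P\hat p=p$, and*

$$\mathbb E_\pi\big(\|\hat p\|^2-\|p\|^2\big)\le49n\varepsilon^2/h .$$

*Proof* Define

$$\varphi(u)=\min_{\rho}\Big\{\|u-\mathbb E_\pi[\rho\,p]\|+7\varepsilon\,h^{-1/2}(\mathbb E_\pi\rho^2)^{1/2}\Big\},$$

where $\rho$ ranges over all densities. The function $\varphi$ is convex and $1$-Lipschitz. If $\psi\le\varphi$ is affine, then every density satisfies

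$$\mathbb E_\pi[\rho\,\psi]=\psi(\mathbb E_\pi[\rho\,p])\le7\varepsilon h^{-1/2}(\mathbb E_\pi\rho^2)^{1/2}.$$

Taking $\rho$ proportional to $\psi_+$, unless $\psi_+$ vanishes on the support, we get

$$\mathbb E_\pi\psi_+^2\le49\varepsilon^2/h. \tag{3.4}$$

We shall choose affine functions $\psi_j\le\varphi$ with $\|\nabla\psi_j\|\le1$ and orthonormal vectors $e_j\in\ell^2$. They define

$$\xi_j(u,\zeta,v)=\psi_j(u)-2\zeta-\langle e_j,v\rangle,\qquad T_jx=x-\tfrac13\,\xi_j(x)_+\nabla\xi_j .$$

Since $\|\nabla\xi_j\|^2\le6$, the mapping $T_j$ is a relaxed projection onto $\{\xi_j\le0\}$ with parameter at most $2$. It is therefore nonexpansive, and so is $T=T_n\cdots T_1$.

When $x_j=(u_j,\zeta_j,v_j)$ is presented, compute

$$x'=(u',\zeta',v')=T_{j-1}\cdots T_1x_j .$$

Let $\psi_j$ be an affine minorant of $\varphi$ that is exact at $u'$. Let $e_j$ be a unit vector orthogonal to $e_1,\dots,e_{j-1}$ and to $v_1,\dots,v_j$. Answer $x''=(u'',\zeta'',v'')=T_jx'$.

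Because $\langle e_j,v'\rangle=0$, the number $s=\xi_j(x')_+$ equals $(\varphi(u')-2\zeta')_+$. We have $\|u''-u'\|\le s/3$ and $\zeta''=\zeta'+2s/3$. Hence

$$\varphi(u'')-2\zeta''\le\varphi(u')-2\zeta'+\frac s3-\frac{4s}3\le0. \tag{3.5}$$

The vector $v''$ lies in the span of $v_j,e_1,\dots,e_j$, so it is orthogonal to every later $e_i$. By (3.5), $\xi_i(x'')\le0$ for all $i>j$. The later factors thus fix $x''$, and $Tx_j=x''$.

If $r_1(x_j)\le\varepsilon$, then $|\zeta_j|\le2\varepsilon$ and $\|x_j-x''\|\le\varepsilon$. By (3.5),

$$\varphi(u_j)\le\varphi(u'')+\varepsilon\le2\zeta''+\varepsilon\le7\varepsilon .$$

A minimizing density in the definition of $\varphi(u_j)$ then gives (i).

For (ii), put $\hat p=\big(p,\,0,\,\sum_j\psi_j(p)_+e_j\big)$. It lies in $EP(f_0)$, and $\xi_j(\hat p)\le0$ for every $j$, so $T\hat p=\hat p$. The estimate follows from (3.4). □

**Theorem 3.4** *Let $G\subset E_1\times E_2$ be closed, let $0<\varepsilon\le R$, and suppose that $G\cap\mathbb B_{R/2}\neq\emptyset$. With $\chi=\chi_G(\varepsilon,R)$ and an absolute constant $c$,*

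$$\frac{R^2}{131\,\varepsilon^2}\,\chi_G(11\varepsilon,R/2)-1\ \le\ N_G(\varepsilon,R)\ \le\ c\,\frac{R^2}{\varepsilon^2}\,\chi\,\log\frac{2R}{\varepsilon}\,\log\frac{2\chi R}{\varepsilon}.$$

*Infinite values are allowed. The lower bound remains true if only monotone bifunctions are admitted.*

*Proof* The upper bound is Theorem 3.2(i).

For the lower bound, take $H_i=X(E_i)$ and $L_i=P$, with the bifunction $f_0$ in each space. Suppose that a method with $N$ evaluations always succeeds. Treat its output as one more evaluation point, and put

$$n=N+1,\qquad h=131\,n\varepsilon^2/R^2 .$$

Assume for contradiction that $h<\chi_G(11\varepsilon,R/2)$. Then there is a distribution $\pi$ on $G\cap\mathbb B_{R/2}$ such that no point of $Z_h(\pi^1)\times Z_h(\pi^2)$ is within $11\varepsilon$ of $G$. (If $h<1$, any $\pi$ will do.)

Answer the method by Lemma 3.3, using $\pi^1$ to construct $T$ and $\pi^2$ to construct $S$. By part (ii) of the lemma, some $(p_1,p_2)$ in the support of $\pi$ satisfies

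$$\sum_{i=1}^2\big(\|\hat p_i\|^2-\|p_i\|^2\big)\le\frac{98\,n\varepsilon^2}h\le\frac34R^2 .$$

Both summands are nonnegative and $\|p_i\|\le R/2$. Hence $(\hat p_1,\hat p_2)\in\Omega\cap\mathbb B_R$.

The output $w$ must therefore be an $\varepsilon$-solution for these data. By part (i) of the lemma, some point of $Z_h(\pi^1)\times Z_h(\pi^2)$ is within $7\sqrt2\,\varepsilon$ of $Lw$. Its distance to $G$ is at most $(7\sqrt2+1)\varepsilon<11\varepsilon$, a contradiction. Thus $h\ge\chi_G(11\varepsilon,R/2)$, as claimed. □

In particular, suppose that $G\subset\mathbb B_{R/2}$ and that its index has order $\varepsilon^{-\alpha}$. Then $N_G(\varepsilon,R)$ has order $\varepsilon^{-2-\alpha}$, up to a factor $\log^2(1/\varepsilon)$.

## 4 Application to dose–volume constraints

Let $I$ be a finite or countable set of voxels, let $H_2=\ell^2(I)$, and let $A:H_1\to H_2$ be linear with $\|A\|\le1$. Given bounds $b_i\in(-\infty,+\infty]$ and an integer $k\ge1$, put

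$$Q_k=\{y\in\ell^2(I): y_i>b_i\text{ for at most }k\text{ indices }i\}.$$

This is the nonconvex constraint of [6, 21]. It is weakly closed, because $k+1$ strict violations persist in a weak neighborhood. We seek a point of

$$\Omega^{(k)}=\{x\in K_1: Ax\in K_2\cap Q_k\}.$$

We assume that the data are admissible and that

$$\|(Ax_0-b)_+\|\le R\qquad\text{and}\qquad\|p-x_0\|\le R\ \text{ for some }p\in\Omega^{(k)}. \tag{4.1}$$

In this section an *$\varepsilon$-solution* is a point $x$ with $r(x,Ax)\le\varepsilon$ and $\operatorname{dist}(Ax,Q_k)\le\varepsilon$.

The next algorithm combines switching steps in the manner of Polyak [23] with branching over violated constraints, a device familiar from geometric optimization [18]. The branches are read off an averaged multiplier. This makes their number independent of $|I|$.

**Algorithm 4.1** Let $0<\varepsilon\le R$, and set

$$\eta=\frac\varepsilon6,\qquad M=\Big\lceil \frac{R^2}{\eta^2}\Big\rceil,\qquad\vartheta=\Big(\frac{\eta}{2R}\Big)^2 .$$

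For $J\subset I$ with $|J|\le k$, the procedure $\mathrm{Run}(J)$ is as follows.

1. Put $x_1=x_0$. For $n=1,\dots,M$, let $v_n$ be $(Ax_n-b)_+$ with the coordinates in $J$ replaced by zero.
   - If $\|v_n\|>\varepsilon$, put $u_n=v_n/\|v_n\|$ and $d_n=A^*u_n$.
   - Otherwise put $u_n=0$, evaluate at $(x_n,Ax_n)$, write $a(x_n,Ax_n)=(a',a'')$, and put $d_n=a'+A^*a''$. Record $x_n$ if $(x_n,Ax_n)$ is accepted.

   In both cases put $x_{n+1}=x_n-\eta d_n$.
2. List the indices of the positive coordinates of $\bar u=\frac1M\sum_{n=1}^Mu_n$ as $i_1,i_2,\dots$, in nonincreasing order of $\bar u_i$.
3. For each $j=1,\dots,k-|J|$ and each $j$-element set $J'$ of listed indices $i_l$ with $l\le j/\vartheta$, call $\mathrm{Run}(J\cup J')$.

Call $\mathrm{Run}(\emptyset)$, and return a recorded point nearest to $x_0$.

**Theorem 4.2** *For admissible data satisfying (4.1), Algorithm 4.1 performs at most $(28R/\varepsilon)^{2k+2}$ steps. Each step uses at most one evaluation and one application of each of $A$ and $A^*$. The output $x_\varepsilon$ is an $\varepsilon$-solution with*

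$$\|x_\varepsilon-x_0\|\le\operatorname{dist}(x_0,\Omega^{(k)})+\varepsilon/3 .$$

*As $\varepsilon\to0$, the distance from $x_\varepsilon$ to the set of points of $\Omega^{(k)}$ nearest to $x_0$ tends to zero.*

*Proof* Every recorded point is an $\varepsilon$-solution, since $\operatorname{dist}(Ax_n,Q_k)\le\|v_n\|$.

Fix any $p$ as in (4.1). Let $s=(Ap-b)_+$ and let $J^*$ be its support. Then $|J^*|\le k$ and $\|s\|\le2R$. Call a run *successful* if its Step 1 records a point within $\|p-x_0\|+\varepsilon/3$ of $x_0$.

Consider an unsuccessful run with $J\subset J^*$. Since $\|d_n\|\le1$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\eta\langle d_n,x_n-p\rangle+\eta^2 .$$

Summing over $n$ gives

$$\frac1M\sum_{n=1}^M\langle d_n,x_n-p\rangle\le\frac{R^2}{2M\eta}+\frac\eta2\le\eta. \tag{4.2}$$

At an evaluation step, Lemma 2.2 applied to $(p,Ap)$ gives $\langle d_n,x_n-p\rangle\ge2\eta$. At any other step,

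$$\langle d_n,x_n-p\rangle=\langle u_n,Ax_n-Ap\rangle\ge\|v_n\|-\langle u_n,s\rangle .$$

In both cases $\langle d_n,x_n-p\rangle\ge2\eta-\langle u_n,s\rangle$. With (4.2) this gives $\langle\bar u,s\rangle\ge\eta$, and hence

$$\sum_{i\in J^*}\bar u_i^2\ge\vartheta\ge\vartheta\|\bar u\|^2. \tag{4.3}$$

Put $\omega_l=\bar u_{i_l}^2$, with $\omega_l=0$ beyond the end of the list, and let $\nu_l=|J^*\cap\{i_1,\dots,i_l\}|$. Summation by parts turns (4.3) into

$$\sum_l(\nu_l-\vartheta l)(\omega_l-\omega_{l+1})\ge0 .$$

The differences $\omega_l-\omega_{l+1}$ are nonnegative and not all zero. Hence $\nu_l\ge\vartheta l$ for some $l$.

The set $J'=J^*\cap\{i_1,\dots,i_l\}$ is then nonempty. It is disjoint from $J$, because $\bar u$ vanishes on $J$. Since $l\le|J'|/\vartheta$, it is one of the sets used in Step 3. Thus an unsuccessful run on a subset of $J^*$ calls a run on a strictly larger subset of $J^*$. As $J^*$ is finite, some run is successful. Taking the infimum over $p$ gives the bound on $\|x_\varepsilon-x_0\|$.

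It remains to count the runs. For each $j$, Step 3 makes at most $\binom{\lfloor j/\vartheta\rfloor}{j}\le(e/\vartheta)^j$ calls. An integer $l\ge1$ is an ordered sum of positive integers in $2^{l-1}$ ways. So the number of runs is at most

$$1+\sum_{l=1}^k2^{l-1}\Big(\frac e\vartheta\Big)^l\le\Big(\frac{2e}{\vartheta}\Big)^k=\Big(\frac{288\,eR^2}{\varepsilon^2}\Big)^k\le\Big(\frac{28R}{\varepsilon}\Big)^{2k}.$$

Each run has $M\le37R^2/\varepsilon^2$ steps, which gives the stated total. The convergence statement follows as in Theorem 3.2(ii), since $Q_k$ is weakly closed. □

**Theorem 4.3** *Let $k\ge1$ and $0<\varepsilon\le R/200$, and put $\kappa=\min\{k,\log(R/\varepsilon)\}$. There are $H_1$, a finite set $I$ and an operator $A$ of norm one such that the following holds with $b=0$ and $x_0=0$. If a deterministic method returns an $\varepsilon$-solution within $N$ evaluations for all admissible data satisfying (4.1), then*

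$$N+1\ge\kappa^{-2k}\Big(\frac{R}{174\,\varepsilon}\Big)^{2k+2}.$$

*Thus, for each fixed $k$, the dimension-free deterministic complexity has exact order $(R/\varepsilon)^{2k+2}$.*

*Proof* Put

$$m=\Big\lfloor\Big(\frac R{32\kappa\varepsilon}\Big)^2\Big\rfloor,\qquad h=\frac14\Big(\frac R{174\kappa\varepsilon}\Big)^{2k}.$$

Since $R/\varepsilon\ge200$, we have $m\ge1$. Let $I=\{1,\dots,k\}\times\{1,\dots,m\}$. For $\sigma\in\{1,\dots,m\}^k$, let $p_\sigma\in\mathbb R^I$ have the entry $R/(2\sqrt k)$ at the $k$ positions $(l,\sigma_l)$ and zero elsewhere. Then $p_\sigma\in Q_k$ and $\|p_\sigma\|=R/2$. Let $\pi$ be uniform on these $m^k$ points.

We claim that no point of $Z_h(\pi)$ is within $8\varepsilon$ of $Q_k$. Suppose otherwise. Then there is a probability vector $\theta$ with $m^k\sum_\sigma\theta_\sigma^2\le h$, and a set $J\subset I$ with $|J|\le k$, such that $u=\sum_\sigma\theta_\sigma p_\sigma$ has norm at most $8\varepsilon$ outside $J$.

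Let $j(\sigma)$ be the number of positions $(l,\sigma_l)$ outside $J$. By the Cauchy–Schwarz inequality,

$$\sum_\sigma\theta_\sigma\, j(\sigma)=\frac{2\sqrt k}R\sum_{i\notin J}u_i\le\frac{16\,\varepsilon k\sqrt m}{R}\le\frac k{2\kappa}.$$

Hence $\Sigma=\{\sigma:j(\sigma)<k/\kappa\}$ has $\theta$-mass at least $1/2$.

An element of $\Sigma$ is determined by the subset of $J$ that it uses and by its remaining $j(\sigma)$ values. If $\kappa=k$, there are no remaining values. Otherwise they can be chosen in at most $m^{k/\kappa}\le e^{2k}$ ways, since $m\le(R/\varepsilon)^2$. So $|\Sigma|\le(2e^2)^k$, and

$$h\ge m^k\sum_\sigma\theta_\sigma^2\ge\frac{m^k}{4|\Sigma|}\ge\frac14\Big(\frac m{2e^2}\Big)^k\ge\frac14\Big(\frac{R}{64e\kappa\varepsilon}\Big)^{2k}.$$

This is impossible because $64e<174$. The claim follows.

Now take $H_1=X(\mathbb R^I)$, $A=P$, $f=f_0$, $D=H_2$ and $g=0$, and let $S$ be the identity. Construct $T$ by Lemma 3.3 with $n=N+1$, treating the output as the last evaluation point. By part (i) of the lemma and the claim, the output is not an $\varepsilon$-solution.

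If $49n\varepsilon^2/h\le3R^2/4$, part (ii) of the lemma provides a point of $\Omega^{(k)}$ of norm at most $R$. Then (4.1) holds and the method fails. Therefore

$$N+1>\frac{3hR^2}{196\,\varepsilon^2}\ge\kappa^{-2k}\Big(\frac{R}{174\,\varepsilon}\Big)^{2k+2}.$$

The final assertion follows from $\kappa\le k$ and Theorem 4.2. □

## 5 Examples

We now estimate the index for three kinds of coupling. Each upper bound comes from conditioning $\pi$ on a suitable event.

*Example 5.1 (Finitely many convex pieces)* Let $G$ be a union of $s$ closed convex sets. One of them has probability at least $1/s$, and it contains the corresponding conditional mean. Hence $\chi_G\le s$. In particular $\chi_G=1$ for the linear problem (1.1).

*Example 5.2 (Smooth nonlinear operators)* Let $G$ be the graph of a mapping $\Phi:\mathbb R^d\to E_2$ whose derivative is Lipschitz with constant $\Lambda>0$. Cover the ball of radius $R$ in $\mathbb R^d$ by at most $(1+2R/\tau)^d$ balls of radius $\tau=\sqrt{2\varepsilon/\Lambda}$, and condition on the most probable one. By Taylor's formula, the conditional means satisfy $\|\mathbb E\,\Phi(x)-\Phi(\mathbb Ex)\|\le\Lambda\tau^2/2=\varepsilon$. Thus

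$$\chi_G(\varepsilon,R)\le\big(1+R\sqrt{2\Lambda/\varepsilon}\,\big)^d .$$

The exponent is attained by the polynomial mapping $\Phi(x)=(x,\|x\|^2)$. Let $\varepsilon\le1$, and let $x_1,\dots,x_n$ be a maximal $4\sqrt\varepsilon$-separated subset of the unit ball, so that $n\ge(16\varepsilon)^{-d/2}$. Let $\pi$ be uniform on the points $(x_j,\Phi(x_j))\in\mathbb B_2$.

Suppose that a convex combination $\sum_j\theta_j\Phi(x_j)$ is within $\varepsilon$ of some $\Phi(v)$, and put $x_*=\sum_j\theta_jx_j$. Then $\|v-x_*\|\le\varepsilon$, and

$$8\varepsilon\Big(1-\sum_j\theta_j^2\Big)\le\frac12\sum_{i,j}\theta_i\theta_j\|x_i-x_j\|^2=\sum_j\theta_j\|x_j\|^2-\|x_*\|^2\le\varepsilon+\|v\|^2-\|x_*\|^2\le4\varepsilon .$$

So $n\sum_j\theta_j^2\ge n/2$, and $\chi_G(\varepsilon,2)\ge\frac12(16\varepsilon)^{-d/2}$. By Theorem 3.4, for fixed $d$ the complexity $N_G(\varepsilon,4)$ of this coupling has order $\varepsilon^{-2-d/2}$, up to a factor $\log^2(1/\varepsilon)$. Smoothness beyond a Lipschitz derivative therefore does not improve the worst-case exponent.

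*Example 5.3 (Infinitely many convex pieces)* Let $G=\{(y,y):y\in Q_k\}$ with $b\ge0$ and $I$ infinite. Let $\varepsilon\le R$ and $\vartheta=\varepsilon^2/(2R^2)$, and let $J(y)$ be the support of $s(y)=(y-b)_+$. As in the theory of sunflowers [1, 10], choose a maximal set $J$ with

$$\pi\{J\subset J(y)\}\ge\vartheta^{|J|}.$$

Then $|J|\le k$. Condition on this event. By maximality, each $i\notin J$ lies in $J(y)$ with conditional probability less than $\vartheta$. Hence the conditional mean $\bar y$ satisfies

$$\sum_{i\notin J}(\bar y_i-b_i)_+^2\le\sum_{i\notin J}(\mathbb E\,s_i)^2\le\vartheta\,\mathbb E\|s\|^2\le\frac{\varepsilon^2}2 .$$

Therefore $\chi_G(\varepsilon,R)\le(2R^2/\varepsilon^2)^k$, and Theorem 3.4 again gives the upper exponent $2k+2$ of Sect. 4, up to logarithms.

## 6 Conclusions

Under (A1)–(A4), a nonconvex coupling multiplies the worst-case deterministic number of extragradient evaluations by the index $\chi_G$, up to logarithms and constant rescalings of the accuracy and the radius. For dose–volume constraints with a fixed number $k$ of violations, the exact order is $(R/\varepsilon)^{2k+2}$, and an explicit algorithm attains it.

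Several questions remain. We do not know whether the logarithms in Theorem 3.4 are needed, or whether the lower bounds hold for randomized methods. When $k$ grows, Theorems 4.2 and 4.3 differ by a factor $(c\kappa)^{2k}$ for an absolute constant $c$. It would also be useful to identify further couplings for which Steps 1 and 2 of Algorithm 3.1 can be replaced by efficient computations.
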